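# Learning from Quantum Data with Almost Compatible Predictors: Bounds for Few-Sample Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari, Padakandla and Szpankowski bound the sample complexity of a class of quantum measurements by splitting it into commuting subclasses. We ask how far this bound can be improved when the measurements almost commute. Consider $m$ sharp binary predictors whose pairwise commutators have operator norm at most $\eta$. A learner that measures one sample at a time reaches excess risk $\epsilon$ with $O((1+\eta m/\epsilon)\epsilon^{-2}\log m)$ samples. Our main result is a lower bound with nearly the same growth in $\eta m$. Fix $\gamma\in(0,1)$, let $\eta m$ be large, and let $\epsilon\le(\log \eta m)^{-C/\gamma}$. Then some such class requires $(\eta m)^{1-\gamma}/\epsilon^2$ samples from every adaptive, possibly improper, learner that measures a bounded number of samples at a time. The class is built from a sum-of-squares integrality gap. In contrast, when the average feature state is maximally mixed and $\epsilon$ is below an absolute constant, the worst-case single-sample complexity is $(1+m\min\{\eta,\eta^2/\epsilon^2\})/\epsilon^2$, up to powers of $\log m$.

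## I. Introduction

A classical learner can test all of its hypotheses on the same data. With quantum data, testing one hypothesis may spoil the sample for the next. Heidari, Padakandla and Szpankowski [1] formulated a quantum probably approximately correct (QPAC) model for this setting. Their quantum empirical risk minimization (QERM) algorithm splits a class of $m$ measurements into commuting subclasses and spends $O(\epsilon^{-2}\log m)$ samples on each. The resulting bound registers only whether a commutator vanishes. An arbitrarily small perturbation can raise the number of subclasses from one to $m$.

Related work falls into two groups. The first concerns sample complexity. The bound of [1] has been refined through approximately jointly measurable covers [2] and classical shadows [3]. If all samples can be measured collectively, the dependence on $m$ is polylogarithmic [4], and in fact logarithmic [5, App. A]. Learners that measure samples separately, as QERM does, can need many more samples [6]–[9]. The lower bounds in [7]–[9] use families such as Pauli and Weyl operators, whose commutators can have norm of order one.

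The second group concerns almost commuting operators. Hastings [10] constructed approximate joint measurements for them. Chao, Reichardt, Sutherland and Vidick [11] showed that $m$ projections with commutators at most $\eta$ lie within $O(\eta m)$ of commuting ones. They also showed that this displacement is necessary when $\eta=O(m^{-2})$. Coudron and Vidick [12] obtained almost commuting operators from solutions of a semidefinite hierarchy.

We study the statistical cost of small commutators. As a prototype, suppose a laboratory has $m$ two-outcome detectors, and pairwise calibration shows that the order of any two hardly matters. How many labeled states does it need to find a detector that predicts the label almost as well as the best one?

We show that the answer depends on the features. If their average state is maximally mixed, disturbances add in squares, and about $\eta^{-2}$ predictors can share a sample. For general features, only about $\eta^{-1}$ predictors can share a sample in the worst case. Both statements suppress factors depending on $\epsilon$, and the second requires inverse polylogarithmic accuracy. For example, take $\eta=m^{-1/2}$ and let $\epsilon$ be a suitable inverse power of $\log m$. A single-sample learner then needs only polylogarithmically many samples in the first case, but can need $m^{0.49}$ in the second.

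The lower bound faces three difficulties.

First, the error of a joint measurement is not itself a sample cost. A learner can average out noise, correct a known bias, and adapt. We need a class on which every measurement reveals very little about almost every predictor.

Second, the usual hard instances perturb the maximally mixed state. Our own upper bound shows that such instances cannot give the result when $\epsilon\gg\sqrt\eta$. We therefore confine the features to a small subspace that the predictors do not preserve.

Third, the commutators must be small on the whole space. We start from local observables, each of which requires a particular basis on each of its sites. No assignment of bases serves more than a tiny fraction of them. However, there is a *pseudo-distribution* over assignments under which each observable is served with inverse polylogarithmic probability. Our predictors consult a register holding this pseudo-distribution, and are switched off gradually near the degree at which it fails. The pseudo-distribution follows Grigoriev [13] and Schoenebeck [14], with linear-code constraints as in Tulsiani [15] (see also [16]). The gradual cutoff is inspired by [12], where level $\Delta$ gives commutators of order $\Delta^{-1/2}$. Our argument needs, and obtains, the rate $\Delta^{-1}$.

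Section II describes the model. Section III states the results and then proves them.

**Preliminaries:** All Hilbert spaces are finite dimensional. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, $\tau$ for the normalized trace, and $\|A\|_\tau^2=\tau(A^\dagger A)$. The Pauli matrices are $\mathsf X,\mathsf Y,\mathsf Z$, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants. For Hermitian $A$, differentiating $e^{\mathrm isA}Te^{-\mathrm isA}$ in $s$ gives
$$\|[e^{\mathrm iA},T]\|\le\|[A,T]\|.\tag{1}$$

## II. The Almost Compatible Learning Model

We use the model of [1] with labels $y\in\{-1,1\}$ and the 0–1 loss. There is a finite set of feature states $\rho_x$ on a space $H_X$. Samples are drawn independently from an unknown distribution $D$, so each has average state
$$\rho_{XY}=\sum_{x,y}D(x,y)\,\rho_x\otimes|y\rangle\langle y|.$$
We call $D$ *flat* if the marginal $\rho_X$ is maximally mixed.

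A predictor is a measurement $\{(I\pm B)/2\}$, which we identify with the Hermitian contraction $B$. It is *sharp* if $B^2=I$. Its risk is
$$L_D(B)=\frac{1-\operatorname{cor}_D(B)}2,\qquad \operatorname{cor}_D(B)=\sum_{x,y}D(x,y)\,y\operatorname{tr}(B\rho_x).$$

**Definition 1.** A class $\mathcal C=\{U_1,\dots,U_m\}$ of sharp predictors is *$\eta$-compatible* if $\|[U_i,U_j]\|\le\eta$ for all $i,j$.

**Example 1.** Let $0<\eta\le1$. Measure an electron's spin along one of $m$ distinct axes, any two of which make an angle at most $\eta/2$. This class is $\eta$-compatible. No two members commute, so the bound of [1] is of order $m\epsilon^{-2}\log m$, however small $\eta$ is.

**Definition 2.** A *$k$-sample learner* works in rounds. In each round it takes at most $k$ fresh samples, applies any finite-outcome joint measurement, and keeps only the classical outcome. Its choices may depend on earlier outcomes and on private randomness. It finally outputs a predictor, which need not belong to $\mathcal C$.

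**Definition 3.** A learner *succeeds* on $D$ if, with probability at least $2/3$, its output $B$ satisfies $L_D(B)\le\min_iL_D(U_i)+\epsilon$. Let $n_k(m,\eta,\epsilon)$ be the least $n$ with the following property. For every $H_X$, every finite feature set, and every $\eta$-compatible class of at most $m$ predictors, some $k$-sample learner using at most $n$ samples succeeds on all $D$. Define $n_{\rm flat}(m,\eta,\epsilon)$ in the same way, with $k=1$ and only flat $D$.

The learner knows the class and the feature set. The dimension of $H_X$ is unrestricted.

### A. From observables to sharp predictors

Giving each observable its own pointer qubit makes it sharp without increasing commutators. Private ancillas serve a similar purpose in [12].

**Lemma 1.** Let $A_1,\dots,A_m$ be Hermitian operators on $H$. On $H\otimes(\mathbb C^2)^{\otimes m}$ put
$$U_i=\cos A_i\otimes\mathsf Z_i+\sin A_i\otimes\mathsf X_i.\tag{2}$$
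Then each $U_i$ is a sharp predictor, and $\|[U_i,U_j]\|\le\|[A_i,A_j]\|$.

*Proof.* The operator $U_i$ is Hermitian. It equals the unitary $\mathsf Z_iE_i$, where $E_i=\exp(\mathrm iA_i\otimes\mathsf Y_i)$. For $i\ne j$ we have $[U_i,U_j]=\mathsf Z_i\mathsf Z_j[E_i,E_j]$. Apply (1) twice. ∎

## III. Sample Complexity Results

Throughout, $m\ge2$ and $\eta,\epsilon\in(0,1]$. Our main result is the following lower bound.

**Theorem 1.** For each $\gamma\in(0,1)$ there is $\Lambda_0$ such that the following holds. If
$$\eta m\ge\Lambda_0,\qquad 1\le k\le(\eta m)^{\gamma/5},\qquad k\epsilon\le(\ln\eta m)^{-13/\gamma},$$
then
$$n_k(m,\eta,\epsilon)\ge\frac{(\eta m)^{1-\gamma}}{\epsilon^2}.$$

It should be compared with the next bound, which a proper, nonadaptive learner attains.

**Theorem 2.** We have
$$n_1(m,\eta,\epsilon)\le\frac{C\ln m}{\epsilon^2}\Big(1+m\min\{\eta/\epsilon,\ \eta^{2/3}\}\Big).$$

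The term $\eta/\epsilon$ can also be obtained by combining [1] with [11]. For flat distributions we determine the dependence on all three parameters.

**Theorem 3.** Let $\epsilon\le1/128$ and $v=1+m\min\{\eta,\eta^2/\epsilon^2\}$. Then
$$\frac{c\,v}{\epsilon^2\ln^6m}\le n_{\rm flat}(m,\eta,\epsilon)\le\frac{C\,v\ln m}{\epsilon^2}.$$

**Remark 1.** Fix $a\in[0,1)$ and $k$. Put $\eta=m^{-a}$ and $\epsilon=e^{-\sqrt{\ln m}}$. Theorem 1 then applies for every fixed $\gamma$ once $m$ is large. The three theorems give the exact exponents
$$n_k=m^{1-a+o(1)},\qquad n_{\rm flat}=m^{\max\{0,\,1-2a\}+o(1)}.$$
The worst-case bound from [1] is $m^{1+o(1)}$ for every $a$.

### A. Sequential QERM and the proof of the upper bounds

Suppose we measure a group $U_1,\dots,U_s$ in order on one sample. Put $\Phi_j(T)=(T+U_jTU_j)/2$. The $i$th outcome is distributed as the outcome of the predictor
$$\widetilde U_i=\Phi_1\circ\cdots\circ\Phi_{i-1}(U_i).$$
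Let $R_i=U_i-\widetilde U_i$. This operator is known to the learner.

**Lemma 2.** In an $\eta$-compatible group of size at most $s$,
$$\|R_i\|\le(s-1)\eta/2,\qquad\|R_i\|_\tau\le\sqrt{s-1}\,\eta/2.$$

*Proof.* We have $\|U_i-\Phi_j(U_i)\|\le\eta/2$. For any $T$,
$$U_i-\Phi_j(T)=\big(U_i-\Phi_j(U_i)\big)+\Phi_j(U_i-T).$$
The map $\Phi_j$ contracts the operator norm, so the first bound follows by induction. It is also an orthogonal projection for the inner product defined by $\tau$. The two summands are therefore orthogonal, and
$$\|U_i-\Phi_j(T)\|_\tau^2\le\eta^2/4+\|U_i-T\|_\tau^2.$$
Induction gives the second bound, as in Gao's union bound [17]. ∎

Thus $\operatorname{tr}(\rho_XR_i^2)\le r^2$, where $r=(s-1)\eta/2$ in general and $r=\sqrt{s-1}\,\eta/2$ for flat $D$.

> **Algorithm 1: Sequential QERM**
>
> **Input:** The class $\mathcal C$, a group size $s$, and the corresponding bound $r$.
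>
> 1. Split $\mathcal C$ into $\lceil m/s\rceil$ groups of size at most $s$.
> 2. For each group, take $\lceil C\epsilon^{-2}\ln m\rceil$ fresh samples and measure its predictors in order on each. Let $z_i$ be the average product of the label and the outcome of $U_i$.
> 3. If $r>\epsilon/2$, measure each observable $R_i$ on $\lceil Cr^2\epsilon^{-2}\ln m\rceil$ fresh samples. Add to $z_i$ the median-of-means estimate of the expected product of label and outcome.
> 4. Return the predictor with the largest $z_i$.

By Hoeffding's inequality, Step 2 estimates every $\operatorname{cor}_D(\widetilde U_i)$ within $\epsilon/2$, with probability at least $5/6$. The product in Step 3 has mean $\operatorname{cor}_D(R_i)$ and second moment at most $r^2$. If $r\le\epsilon/2$, this mean has absolute value at most $\epsilon/2$. Otherwise Step 3 estimates all these means within $\epsilon/2$, with probability at least $5/6$.

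Hence $|z_i-\operatorname{cor}_D(U_i)|\le\epsilon$ for all $i$ with probability at least $2/3$, and the output then has excess risk at most $\epsilon$. The number of samples is at most
$$C\epsilon^{-2}\ln m\,\big(\lceil m/s\rceil+mr^2\,\mathbf 1\{r>\epsilon/2\}\big).$$
The choices $s=1+\lfloor\epsilon/\eta\rfloor$ and $s=1+\lfloor\eta^{-2/3}\rfloor$ prove Theorem 2. The choices $s=1+\lfloor\epsilon^2/\eta^2\rfloor$ and $s=1+\lfloor1/\eta\rfloor$ prove the upper bound in Theorem 3. ∎

### B. Two tools for the lower bounds

The *index* of Hermitian contractions $a_1,\dots,a_m$ is
$$\max_\sigma\sum_i(\operatorname{tr}\sigma a_i)^2,$$
where $\sigma$ ranges over states. Up to normalization, this is the commutation index of [18]. Suppose the index is at most $\beta$. Splitting a Hermitian $T$ into positive and negative parts gives
$$\sum_i(\operatorname{tr}Ta_i)^2\le\beta\|T\|_1^2.\tag{3}$$

The first tool adapts the testing arguments of [7]–[9] to improper learning.

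**Lemma 3.** Let $a_1,\dots,a_m$ be Hermitian contractions on $\mathbb C^d$. Suppose that $(a_i^{\otimes j})_{i\in[m]}$ has index at most $\beta$ for every $j\in[k]$. Let $V:\mathbb C^d\to H_X$ be an isometry with
$$\tau(a_iV^\dagger U_iV)\ge g>0\quad\text{for all }i.$$
If $k\epsilon\le g/16$ and $mg^2\ge24\beta$, there are distributions $D_1,\dots,D_m$ on a finite feature set such that any $k$-sample learner succeeding on all of them needs
$$n\ge\frac{mg^2}{128\,k\beta\epsilon^2}$$
samples. If $V$ is unitary, these distributions are flat.

*Proof.* Put $\kappa=4\epsilon/g\le1/(4k)$ and identify $\mathbb C^d$ with the range of $V$. Let $D_i$ have sample state
$$\frac1{2d}\sum_y(I+y\kappa a_i)\otimes|y\rangle\langle y|.$$
An eigenbasis of each $a_i$ supplies the feature states. Let $D_0$ correspond to $\kappa=0$. Write $\mathbb P_i$ for the law of the learner's transcript under $D_i$.

The predictor $U_i$ has correlation at least $4\epsilon$ under $D_i$. An output $B$ with excess risk at most $\epsilon$ must therefore satisfy $\tau(a_iV^\dagger BV)\ge g/2$. Call this event $S_i$. By (3), any $B$ satisfies at most $4\beta/g^2\le m/6$ of these conditions.

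Thus the average of $\mathbb P_0(S_i)$ is at most $1/6$, whereas $\mathbb P_i(S_i)\ge2/3$. Pinsker's inequality and convexity give
$$\frac1m\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\frac12.\tag{4}$$

Fix a history after which the learner measures $j\le k$ samples. Take a measurement operator whose compression to the support of the samples is nonzero, and normalize that compression to a state $\sigma$. The likelihood ratio of this outcome under $D_i$ and $D_0$ is $1+u_i$, where
$$u_i=\sum_{\emptyset\ne S\subseteq[j]}\kappa^{|S|}\operatorname{tr}\big(T_S\,a_i^{\otimes|S|}\big).$$
Here $T_S$ is obtained by multiplying $\sigma$ by the product of the label observables in $S$, and tracing out everything except the features in $S$. It is Hermitian, does not depend on $i$, and has trace norm at most one. Since $(1+\kappa)^j-1\le2j\kappa\le1/2$, inequality (3) gives
$$|u_i|\le\tfrac12,\qquad\sum_iu_i^2\le4j^2\kappa^2\beta\le4jk\kappa^2\beta.$$

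Under $D_0$, each $u_i$ has conditional mean zero. Also $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. By the chain rule, the left side of (4) is at most $4nk\kappa^2\beta/m$. Substituting $\kappa$ proves the lemma. ∎

The second tool bounds the index of a random family. Its proof combines online learning of quantum states [19] with a sample compression argument [20].

**Lemma 4.** Let $a_1,\dots,a_m$ be independent random Hermitian contractions in dimension at most $2^q$, where $q\ge1$. Suppose $\mathbb E(\operatorname{tr}\sigma a_i)^2\le\mu$ for every $i$ and every fixed state $\sigma$. With probability at least $1-e^{-7q}$, their index is at most
$$C(q+\mu m)\ln^2(2+m/q).$$

*Proof.* Fix $\theta\in(0,1]$. Put $w=1+m/q$ and $r=6q/\theta^2$. For $f\in\{0,\pm1\}^m$, define
$$H_i^f=\frac\theta2\sum_{j<i}f_ja_j,\qquad\sigma_i^f=\frac{e^{H_i^f}}{\operatorname{tr}e^{H_i^f}},\qquad N_f=\#\{i:|\operatorname{tr}\sigma_i^fa_i|>\theta/2\}.$$
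Let $|f|$ be the number of nonzero entries of $f$.

Given a state $\rho$, construct $f$ from left to right. Set $f_i=\operatorname{sign}(\operatorname{tr}\rho a_i)$ if $|\operatorname{tr}\rho a_i|\ge\theta$ and $|\operatorname{tr}\sigma_i^fa_i|\le\theta/2$. Otherwise set $f_i=0$.

By the Golden–Thompson inequality and Hoeffding's lemma, each nonzero entry increases $\ln\operatorname{tr}e^{H_i^f}$ by at most $\theta^2/4+\theta^2/8$. Therefore
$$\frac{\theta^2}2|f|\le\operatorname{tr}\rho H_{m+1}^f\le\ln\operatorname{tr}e^{H_{m+1}^f}\le q\ln2+\frac{3\theta^2}8|f|.$$
It follows that $|f|\le r$. Moreover, at most $r+N_f$ indices satisfy $|\operatorname{tr}\rho a_i|\ge\theta$.

Now fix $f$ in advance. Then $\sigma_i^f$ depends only on $a_1,\dots,a_{i-1}$, so the $i$th event counted by $N_f$ has conditional probability at most $4\mu/\theta^2$. Hence $\mathbb Ee^{N_f}\le e^{7\mu m/\theta^2}$.

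The number of strings with $|f|\le r$ is at most $w^r(1+2/w)^m\le w^re^{2q}$. Apply Markov's inequality and a union bound over these strings. Except with probability $e^{-2q/\theta^2}$, every state $\rho$ satisfies
$$\#\{i:|\operatorname{tr}\rho a_i|\ge\theta\}\le\theta^{-2}(7\mu m+6q\ln w+10q).$$

Use this for $\theta=2^{-\ell}$ with $1\le\ell\le\lceil\log_4w\rceil$. The failure probabilities sum to at most $e^{-7q}$. Expectations with absolute value in $[\theta,2\theta]$ contribute at most $4(7\mu m+6q\ln w+10q)$ to the sum of squares. Those below the last threshold contribute at most $m/w\le q$. Summing proves the lemma. ∎

### C. The hard class and the proof of the main result

Put $\Lambda=\eta m$ and
$$h=\lceil2/\gamma\rceil,\qquad K=\lceil\log_2\Lambda\rceil,$$
$$\Delta=3K+\lceil4K^2/\eta\rceil,\qquad N=\lceil110K\Delta\Lambda^{1/h}\rceil.$$
Then $1/\eta\le\Delta\le8K^2/\eta$. Choose a prime $p$ with $k+1<p\le2k+2$. In particular, $p\ge3$.

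**Random local observables:** Take $KN$ sites of dimension $p$, arranged in $K$ blocks of $N$ sites. On one site, define the Weyl operators
$$w(x_1,x_2)|z\rangle=e^{2\pi\mathrm ix_2z/p}|z+x_1\rangle,\qquad(x_1,x_2)\in\mathbb F_p^2.$$
Fix three distinct lines through the origin of $\mathbb F_p^2$, indexed by $\mathbb F_3$. Weyl operators on the same line commute, so each line represents a choice of basis.

Independently for all $i\in[m]$ and $r\in[K]$, choose uniformly:

- a site $v_{ir}$ in block $r$;
- a line $b_{ir}\in\mathbb F_3$;
- a nonzero point $x_{ir}$ on that line.

Let $P_i$ act as $w(x_{ir})$ on each site $v_{ir}$, and as the identity elsewhere. Put $a_i=(P_i+P_i^\dagger)/2$. Since $p$ is odd, $P_i^2$ is traceless, and so $\tau(a_i^2)=1/2$.

We first bound the index of $(a_i^{\otimes j})_i$ for $j\in[k]$. The use of prime dimension to resist joint measurements follows [9]. Fix the sites of $P_i$ and signs $s_1,\dots,s_j\in\{\pm1\}$. For $x\in\mathbb F_p^{2K}$, let $w(x)$ be the corresponding Weyl operator on these sites, and put
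$$R(x)=w(x)^{s_1}\otimes\cdots\otimes w(x)^{s_j}.$$

These $p^{2K}$ unitaries are orthogonal for the trace inner product, and they span a $*$-algebra. Their commutation phases are given by $j$ times the standard symplectic form. This form is nondegenerate because $p\nmid j$. The algebra thus has trivial center, so it is a full matrix algebra of size $p^K$. Restricting any state $\sigma$ to it, Parseval's identity gives
$$\sum_x|\operatorname{tr}\sigma R(x)|^2\le p^K.$$

The random point defining $P_i$ is uniform on $(3p-3)^K$ values. Also $a_i^{\otimes j}$ is the average of $P_i^{s_1}\otimes\cdots\otimes P_i^{s_j}$ over the signs. By convexity,
$$\mathbb E\big(\operatorname{tr}\sigma a_i^{\otimes j}\big)^2\le\Big(\frac p{3p-3}\Big)^K\le2^{-K}\le\frac1\Lambda.$$

Apply Lemma 4 with $q=\lceil kKN\log_2p\rceil$ and $\mu=1/\Lambda$. Here $\mu m=1/\eta\le q$ and $m/q\le\Lambda$. Except with probability $ke^{-7q}<1/2$, all $k$ families have index at most
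$$\beta=Ck\ln(2k)\,K^6\Lambda^{1/h}/\eta.\tag{5}$$

**Expansion:** Let $S\subseteq[m]$ have size $s$, with $1\le s\le4\Delta$. Reveal the $Ks$ sites $v_{ir}$, $i\in S$, one at a time. Each repeats an earlier site with conditional probability at most $s/N$. The probability that some set of size $s$ has at least $hs$ repeats is at most
$$\binom ms\binom{Ks}{hs}\Big(\frac sN\Big)^{hs}\le\Big[\frac{em}s\Big(\frac{eKs}N\Big)^h\Big]^s\le10^{-s}.$$
For the last inequality, the bracket increases with $s$, and at $s=4\Delta$ it is at most $\Lambda(4eK\Delta/N)^h\le1/10$.

These probabilities sum to at most $1/9$. We can therefore fix a realization in which the index bound (5) holds and every such $S$ has fewer than $hs$ repeats.

Let $\iota_i:\mathbb F_3^K\to\mathbb F_3^{KN}$ place coordinate $r$ at site $v_{ir}$. Write $\operatorname{wt}$ for Hamming weight. Fewer than $2hs$ of the pairs $(i,r)\in S\times[K]$ share their site with another such pair. Hence any vectors $c_i\in\mathbb F_3^K$ satisfy
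$$\operatorname{wt}\Big(\sum_{i\in S}\iota_i(c_i)\Big)>\sum_{i\in S}\operatorname{wt}(c_i)-2hs.\tag{6}$$

Let $\Gamma\subseteq\mathbb F_3^K$ be a maximal linear subspace whose nonzero vectors all have weight at least $4h$. Every vector is within distance $4h$ of $\Gamma$, since otherwise it could be adjoined. Consequently
$$t:=3^K/|\Gamma|\le(2K+1)^{4h}.\tag{7}$$

For $u\in\Gamma^m$, let $|u|$ count its nonzero components, and put $\partial u=\sum_i\iota_i(u_i)$. By (6),
$$|u|\le4\Delta\quad\Longrightarrow\quad\operatorname{wt}(\partial u)\ge|u|.\tag{8}$$

**A pseudo-distribution over bases:** An assignment of bases is a vector $\xi\in\mathbb F_3^{KN}$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\chi_z(\xi)=\omega^{z\cdot\xi}$. Let $\mathcal P_\ell$ be the span of the characters $\chi_z$ with $\operatorname{wt}(z)\le\ell$.

Write $b_i=(b_{i1},\dots,b_{iK})$, and define a linear functional on $\mathcal P_{2\Delta}$ by
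$$\widetilde{\mathbb E}\chi_z=\begin{cases}\omega^{\sum_iu_i\cdot b_i}&\text{if }z=\partial u\text{ for some }u\in\Gamma^m\text{ with }|u|\le2\Delta,\\0&\text{otherwise.}\end{cases}$$
By (8), such a $u$ is unique when it exists.

We claim that $\langle f,f'\rangle=\widetilde{\mathbb E}[\bar ff']$ is positive semidefinite on $\mathcal P_\Delta$. For vectors of weight at most $\Delta$, write $z\sim z'$ if $z-z'=\partial u$ with $|u|\le2\Delta$. This relation is reflexive and symmetric. If $z\sim z'\sim z''$, the sum of the two witnesses has size at most $4\Delta$. By (8), its size is then at most $\operatorname{wt}(z-z'')\le2\Delta$. So the relation is also transitive.

Choose a representative $z_0$ in each equivalence class, and put $\lambda(z)=\widetilde{\mathbb E}\chi_{z-z_0}$ on that class. Subtracting witnesses and using (8) again gives
$$\langle\chi_{z'},\chi_z\rangle=\overline{\lambda(z')}\lambda(z)\,\mathbf 1\{z\sim z'\}.$$
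The Gram matrix is thus a direct sum of positive rank-one blocks, which proves the claim.

Let $F$ be the Hilbert space obtained from $\mathcal P_\Delta$ by factoring out the null vectors. Write $[f]$ for the class of $f$, and $F_\ell$ for the image of $\mathcal P_\ell$. Set $F_{-1}=0$, and $F_\ell=F$ for $\ell>\Delta$. The vector $[1]$ has norm one.

Let $e_i(\xi)$ be the indicator that $\xi$ assigns line $b_{ir}$ to site $v_{ir}$ for every $r$. Then
$$e_i=3^{-K}\sum_{c\in\mathbb F_3^K}\omega^{-c\cdot b_i}\chi_{\iota_i(c)}\in\mathcal P_K.$$
We claim that
$$\widetilde{\mathbb E}e_i=1/t.\tag{9}$$
Each $c\in\Gamma$ contributes $3^{-K}$, so it remains to show that the other terms vanish. Suppose that $c\notin\Gamma$ and $\iota_i(c)=\partial u$ with $|u|\le2\Delta$. Put $c_i=u_i-c\ne0$, and $c_j=u_j$ for $j\ne i$. Then $\sum_j\iota_j(c_j)=0$.

Let $s\le2\Delta+1$ be the number of nonzero $c_j$. Since $\iota_i$ is injective, $s\ge2$. The total weight of the $c_j$ is then at least $4h(s-1)\ge2hs$. This contradicts (6) and proves (9).

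**Commutation at low degree:** Let $\Pi_i$ be the orthogonal projection of $F$ onto $\{[e_if]:f\in\mathcal P_{\Delta-K}\}$. Because $e_i(1-e_i)=0$, the vector $[(1-e_i)f]$ is orthogonal to this subspace for each $f\in\mathcal P_{\Delta-K}$. Therefore
$$\Pi_i[f]=[e_if]\qquad(f\in\mathcal P_{\Delta-K}).\tag{10}$$
In particular, $\Pi_iF_\ell\subseteq F_{\ell+K}$ for every $\ell$.

Let $H$ be the space of the $KN$ sites, and put $W_i=\Pi_i\otimes a_i$ on $F\otimes H$. For $f\in\mathcal P_{\Delta-2K}$ and $\psi\in H$,
$$[W_i,W_j]\big([f]\otimes\psi\big)=[e_ie_jf]\otimes[a_i,a_j]\psi=0.\tag{11}$$
Indeed, if $i$ and $j$ require different lines at a shared site, then $e_ie_j=0$. Otherwise $P_i$ and $P_j$ commute, and so do $a_i$ and $a_j$.

**The cutoff:** Let $Q_\ell$ project onto $F_\ell\ominus F_{\ell-1}$, for $0\le\ell\le\Delta$, and let $Q_\ell=0$ otherwise. Since $\Pi_i$ is Hermitian and raises degree by at most $K$, we have $Q_\ell\Pi_iQ_{\ell'}=0$ whenever $|\ell-\ell'|>K$.

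Let $\varphi(\ell)$ equal one for $\ell\le K$, equal zero for $\ell\ge\Delta-2K$, and be linear in between. Put $G=\sum_\ell\varphi(\ell)Q_\ell\otimes I$. Then
$$[G,W_i]=\sum_{|s|\le K}\ \sum_\ell\big(\varphi(\ell+s)-\varphi(\ell)\big)\,Q_{\ell+s}\Pi_iQ_\ell\otimes a_i.$$
For fixed $s$, the terms of the inner sum have orthogonal domains and orthogonal ranges. That sum therefore has norm at most $|s|/(\Delta-3K)$. Hence
$$\|[G,W_i]\|\le\frac{K(K+1)}{\Delta-3K}\le\frac\eta2.$$

Define $A_i=G^{1/2}W_iG^{1/2}$. Direct expansion gives
$$[A_i,A_j]=G^{1/2}\big(W_i[G,W_j]-W_j[G,W_i]+[W_i,W_j]G\big)G^{1/2}.$$
The range of $G$ lies in $F_{\Delta-2K}\otimes H$, so the last term vanishes by (11). Thus $\|[A_i,A_j]\|\le\eta$. Lemma 1 now gives an $\eta$-compatible class $\{U_i\}$ on
$$H_X=F\otimes H\otimes(\mathbb C^2)^{\otimes m}.$$

**The learning problem:** Define the isometry $V\psi=[1]\otimes\psi\otimes|+\rangle^{\otimes m}$, where $\mathsf X|+\rangle=|+\rangle$.

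By (10), the subspace $\operatorname{span}\{[1],[e_i]\}\otimes H$ is invariant under $W_i$. The operator $G$ acts as the identity there. On this subspace we therefore have $A_i=W_i$ and $\sin A_i=\Pi_i\otimes\sin a_i$. From (2) and (9),
$$V^\dagger U_iV=\langle[1],\Pi_i[1]\rangle\sin a_i=\frac{\sin a_i}t.$$
Since $x\sin x\ge x^2/2$ on $[-1,1]$, we may take $g=1/(4t)$ in Lemma 3.

It remains to check the parameters for large $\Lambda$. By (7) and $4h\le12/\gamma$, we have $64t\le(\ln\Lambda)^{13/\gamma}$. The hypothesis of Theorem 1 therefore gives $k\epsilon\le g/16$. By (5),
$$\frac{mg^2}{128k\beta}\ge\frac{\Lambda^{1-1/h}}{Ck^2\ln(2k)\,K^6t^2}\ge\Lambda^{1-\gamma}.$$
The last step uses $1/h\le\gamma/2$ and $k^2\le\Lambda^{2\gamma/5}$. The remaining factors are polylogarithmic in $\Lambda$ for fixed $\gamma$. This inequality also implies $mg^2\ge24\beta$. Lemma 3 now proves Theorem 1. ∎

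### D. The lower bound for flat distributions

Let $\epsilon\le1/128$, and put
$$\alpha=\max\{128\epsilon,\sqrt\eta\},\qquad\eta_0=\frac\eta{\alpha^2},\qquad\theta=\sqrt{\frac{\eta_0}{16\ln m}},\qquad K=\Big\lceil\frac{2\ln m}{\theta^2}\Big\rceil.$$
Then $\alpha,\eta_0\le1$ and $\theta<1/3$.

Take $K$ blocks of $K$ qubits. For each $i\in[m]$ and each block, independently choose a uniform qubit and a uniform operator from $\{\pm\mathsf X,\pm\mathsf Y,\pm\mathsf Z\}$ on it. Let $T_i$ be the sum of the $K$ operators chosen for $i$, and put $B_i=\sin(\theta T_i)$.

**Commutators:** The number $J_{ij}$ of qubits shared by $i\ne j$ is binomial with mean one, so $\mathbb Ee^{J_{ij}}<6$. Except with probability at most $3m^{-6}<1/2$, every $J_{ij}$ is at most $8\ln m$. Writing the sines as exponentials and applying (1) twice gives
$$\|[B_i,B_j]\|\le\theta^2\|[T_i,T_j]\|\le2\theta^2J_{ij}\le\eta_0.$$

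**Index:** For a uniform signed Pauli operator $P$,
$$\mathbb E\big[e^{\mathrm i\theta P}\otimes e^{-\mathrm i\theta P}\big]=\cos^2\theta\,I+\tfrac13\sin^2\theta\,(\mathsf X\otimes\mathsf X+\mathsf Y\otimes\mathsf Y+\mathsf Z\otimes\mathsf Z).$$
Its eigenvalues are $1-\frac23\sin^2\theta$ and $\cos2\theta$. Both lie in $[0,e^{-\theta^2/2}]$. Averaging over the qubit within a block does not increase the norm, and the blocks are independent. Every state $\sigma$ therefore satisfies
$$\mathbb E(\operatorname{tr}\sigma B_i)^2\le\mathbb E\big|\operatorname{tr}\sigma e^{\mathrm i\theta T_i}\big|^2\le e^{-K\theta^2/2}\le\frac1m.$$

By Lemma 4 with $q=K^2$, we can fix a realization that satisfies the commutator bound and has index at most $\beta=C\eta_0^{-2}\ln^6m$. In every realization,
$$\tau(B_i^2)=\frac{1-\cos^K2\theta}2\ge\frac14.$$

**The learning problem:** Apply Lemma 1 to $A_i=\alpha B_i$. The resulting class is $\eta$-compatible.

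In Lemma 3 take $k=1$, $V=I$ and $a_i=B_i\otimes\mathsf X_i$. This family also has index at most $\beta$. To see this, condition any state on the values of the commuting operators $\mathsf X_i$. Its vector of expectations is then an average of vectors of length at most $\sqrt\beta$.

Moreover,
$$\tau(a_iU_i)=\tau\big(B_i\sin(\alpha B_i)\big)\ge\alpha/8.$$
Take $g=\alpha/8$. Then $\epsilon\le g/16$, and
$$\frac{mg^2}\beta\ge\frac{c\,m\eta^2}{\alpha^2\ln^6m}\ge\frac{c'\,m\min\{\eta,\eta^2/\epsilon^2\}}{\ln^6m}$$
for an absolute constant $c'>0$.

We also have the elementary bound $n_{\rm flat}\ge c/\epsilon^2$. It comes from the class $\{1,-1\}$ in dimension one, where the learner must distinguish labels of mean $4\epsilon$ from labels of mean $-4\epsilon$.

If $mg^2\ge24\beta$, Lemma 3 and the elementary bound together give the claimed lower bound. Otherwise $v\le C\ln^6m$, and the elementary bound alone suffices. This completes the proof of Theorem 3. ∎

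## IV. Conclusion

We quantified how much small commutators can improve the compatibility bound of [1] for sharp binary predictors. For learners that measure boundedly many samples at a time, and in the accuracy regime of Remark 1, the worst-case cost is $\eta m$ up to factors $m^{o(1)}$. A flat feature distribution lowers it to $1+\eta^2m$, up to the same factors.

Two gaps remain for general distributions. At constant accuracy, our bounds leave the single-sample complexity between $1+\eta^2m$ and $1+\eta m$, up to logarithms. At polynomially small $\epsilon$, Theorems 1 and 2 differ by a factor $\min\{1/\epsilon,\eta^{-1/3}\}$, in addition to $(\eta m)^\gamma\log m$.
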